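\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cKL}{\mathcal{KL}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dw}{\mathrm{dw}}
\newcommand{\wt}{\widetilde}

\title{A Short Proof of the Converse Lyapunov Theorem for Switched Systems with Two-Sided Dwell-Time Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider switching among finitely many locally Lipschitz, forward complete vector fields with a common equilibrium, when the length of every switching interval lies between two given bounds. Della Rossa characterized global uniform asymptotic stability of such systems by means of two continuous Lyapunov functions per mode. We give a short, self-contained proof of this theorem. Its core is an explicit convex function of the norm of the state, chosen so that one application of Gronwall's inequality shows the usual supremum along solutions to be finite and locally Lipschitz. No factorization of $\cKL$ functions, series of Lyapunov functions or interpolation along the flows is needed. The functions obtained are locally Lipschitz everywhere, the origin included, and the lower bound on the switching intervals may be zero.
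\end{abstract}

\section{Introduction}
A \emph{switched system} is described by vector fields $f_1,\dots,f_M:\R^n\to\R^n$ and by the equation
\begin{equation}\label{eq:Sys}
\dot x(t)=f_{\sigma(t)}(x(t)),\qquad t\in\R_+,
\end{equation}
in which the \emph{switching signal} $\sigma:\R_+\to\{1,\dots,M\}$ selects the active mode, see~\cite{Lib03}. The form of a Lyapunov characterization of stability depends on which signals are allowed. A single function is enough for arbitrary switching~\cite{Mancilla00}. Under the dwell-time constraint of~\cite{Morse} one uses several functions, as in~\cite{Wirth05} for linear systems; for average dwell-time constraints we refer to~\cite{DelTan25}.

If every mode must stay active for at least $\tau_1$ and at most $\tau_2$ units of time, system~\eqref{eq:Sys} can be stable although none of its modes is~\cite{XiangXiao14}. For these signals, converse results were obtained by Protasov and Kamalov~\cite{ProKam23} in the linear case and by Della Rossa~\cite[Theorem 1]{Del24} in the nonlinear one.\footnote{Statement numbers and comments concerning~\cite{Del24} refer to its arXiv version of January 2024.} The sufficiency proof in~\cite{Del24} builds a time-varying Lyapunov function for each signal, through an interpolation lemma whose bounds are taken from~\cite{DelPaq22}. The necessity proof starts from Sontag's $\cKL$ lemma~\cite[Proposition 7]{Son98} and takes suprema over two families of signals for each mode. For the continuity of these suprema it refers to Teel and Praly~\cite{TeelPraly00}.

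Continuity is the delicate point of converse theorems of this kind. A standard way to obtain it is Yoshizawa's method~\cite[Theorem 19.3]{Yos66}: one builds a Lyapunov function for each cut-off $\max\{s-1/k,0\}$ of the norm, and sums these functions in a weighted series. Global versions, which combine the method with Sontag's lemma, are found in~\cite[Theorem 3.4]{KarJia11}, in~\cite{MirWir19} and, recently, in~\cite[Theorem III.9]{BacMir26}. They assume that admissible inputs can be concatenated at any time, which is false for the signals considered here.

In this note we prove the theorem of~\cite{Del24} using only elementary facts on differential equations. We keep Yoshizawa's cut-offs and his diagonal choice of weights. However, we combine the cut-offs by a supremum, and we do so \emph{before} any Lyapunov function is formed. The result is one scalar function $g$ such that the maps $x\mapsto e^tg(|\Phi_\sigma(t,x)|)$, where $\Phi_\sigma$ is the solution map, are Lipschitz on each ball with a constant independent of $t$ and $\sigma$. Their supremum is then finite and continuous for one and the same reason. The rest of the proof is reduced to one inequality between consecutive switching instants, the nonlinear analogue of the multinorm condition of~\cite{ProKam23}.

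Section~\ref{sec:Prelim} fixes the setting. Section~\ref{sec:Main} contains the proof, a comparison with the earlier arguments, and the second characterization of~\cite{Del24}. Linear systems are briefly discussed in Section~\ref{sec:Linear}, and Section~\ref{sec:Concl} concludes.

\emph{Notation:} We write $\R_+:=[0,\infty)$, $s_+:=\max\{s,0\}$ and $B_r:=\{x\in\R^n\;\vert\;|x|\leq r\}$.

\emph{Comparison Functions:} The class $\cK$ consists of the continuous, strictly increasing functions $\R_+\to\R_+$ that vanish at $0$, and $\cK_\infty$ of the unbounded ones among them. A continuous $\beta:\R_+^2\to\R_+$ belongs to $\cKL$ if it is of class $\cK$ in its first argument and decreases to $0$ in its second.

\section{Preliminaries}\label{sec:Prelim}
Let $\cI:=\{1,\dots,M\}$. The following hypothesis is that of~\cite{Del24}, without backward completeness.

\begin{assumption}\label{ass:Reg}
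Each $f_i$ is locally Lipschitz, $f_i(0)=0$, and the solutions of $\dot x=f_i(x)$ exist for all $t\geq0$.
\end{assumption}

We denote by $\Phi_i:\R_+\times\R^n\to\R^n$ the flow of $f_i$, which is continuous~\cite[Chapter 3]{Khalil}. Let $\cS$ be the set of right continuous signals $\sigma:\R_+\to\cI$ with finitely many discontinuities in each bounded interval. For $\sigma\in\cS$, the value at time $t$ of the solution of~\eqref{eq:Sys} issued from $x$ is $\Phi_\sigma(t,x)$.

\begin{defn}
Let $\tau_2\geq\tau_1\geq0$. The class $\cS^\star_\dw(\tau_1,\tau_2)$ consists of the $\sigma\in\cS$ whose discontinuities form an infinite sequence $t_1<t_2<\cdots$ such that
\[
t_1\leq\tau_2\qquad\text{and}\qquad\tau_1\leq t_{k+1}-t_k\leq\tau_2,\quad\forall\,k\geq1.
\]
The subclass on which also $t_1\geq\tau_1$ is denoted by $\cS_\dw(\tau_1,\tau_2)$. We set $t_0:=0$.
\end{defn}

Thus no mode stays active for longer than $\tau_2$, as intended in~\cite{Del24}.\footnote{Eventually constant signals have to be excluded. For $f_1(x)=x$, $f_2(x)=-3x$ and $\tau_1=\tau_2=1$, the functions $V_1^\pm(x)=e^2|x|$ and $V_2^\pm(x)=|x|$ satisfy~\eqref{eq:Cond} below, while $\sigma\equiv1$ gives unbounded solutions.}

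\begin{defn}
System~\eqref{eq:Sys} is \emph{globally uniformly asymptotically stable} (GUAS) on $\wt\cS\subseteq\cS$ if, for some $\beta\in\cKL$,
\begin{equation}\label{eq:GUAS}
|\Phi_\sigma(t,x)|\leq\beta(|x|,t),\qquad\forall\,\sigma\in\wt\cS,\ \forall\,t\in\R_+,\ \forall\,x\in\R^n.
\end{equation}
\end{defn}

Two elementary facts will be used.
\begin{itemize}
\item[(F1)] (Gronwall's inequality.) If $\Phi_\sigma(\cdot,x)$ and $\Phi_\sigma(\cdot,y)$ stay, on $[0,t]$, in a ball where all the $f_i$ are $L$-Lipschitz, then $|\Phi_\sigma(t,x)-\Phi_\sigma(t,y)|\leq e^{Lt}|x-y|$. Since $\Phi_i$ is bounded on compact sets, it follows that $\Phi_i(t,\cdot)$ is Lipschitz on each ball, uniformly for bounded $t$.
\item[(F2)] Let $K$ be compact and let $h:K\times\R^n\to\R$ be continuous, with $h(\cdot,0)=0$. Then $r\mapsto r+\max_{K\times B_r}|h|$ is of class $\cK_\infty$. It is continuous because the last term is the maximum of $|h(p,ru)|$ over $(p,u)$ in the fixed compact set $K\times B_1$.
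\end{itemize}

\section{Main Results}\label{sec:Main}
We first establish the estimate on which the converse direction rests, and then prove the characterization.

\subsection{A Lipschitz Estimate Uniform in Time}
The next statement holds for any class of signals.

\begin{lemma}\label{lem:Gauge}
Let Assumption~\ref{ass:Reg} hold and let~\eqref{eq:Sys} be GUAS on $\wt\cS\subseteq\cS$. There is a $1$-Lipschitz function $g\in\cK_\infty$ such that, for every nonempty $\cS'\subseteq\wt\cS$,
\[
V(x):=\sup_{t\geq0,\ \sigma\in\cS'}e^t\,g(|\Phi_\sigma(t,x)|)
\]
is finite, vanishes at the origin and is Lipschitz on every ball.
\end{lemma}

\begin{proof}
Let $\beta$ be as in~\eqref{eq:GUAS}. For each integer $k\geq1$, choose $T_k\geq0$ with $\beta(k,T_k)\leq1/k$, and a common Lipschitz constant $L_k$ of $f_1,\dots,f_M$ on $B_{\beta(k,0)}$. Set
\begin{equation}\label{eq:Gauge}
c_k:=e^{-(1+L_k)T_k}\in(0,1],\qquad g(s):=\sup_{k\geq1}\,c_k\,(s-1/k)_+ .
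\end{equation}
The function $g$ is $1$-Lipschitz, convex, zero at $0$ and positive elsewhere, so $g\in\cK_\infty$. With this choice, $V$ is the supremum over $k$, $t$ and $\sigma$ of the functions
\[
h(x):=c_k\,e^t\,\big(|\Phi_\sigma(t,x)|-1/k\big)_+ ,
\]
all of which vanish at $0$. It is therefore enough to show that, for any integer $R\geq1$, each $h$ is $(1/c_R)$-Lipschitz on $B_R$. Let $m:=\max\{k,R\}$.
\begin{itemize}
\item If $t\geq T_m$, then $|\Phi_\sigma(t,x)|\leq\beta(m,T_m)\leq1/m\leq1/k$ for $x\in B_R$. Hence $h=0$ on $B_R$.
\item If $t<T_m$, we apply (F1), since solutions issued from $B_R$ stay in $B_{\beta(m,0)}$. It shows that $h$ is Lipschitz on $B_R$ with constant $c_ke^{(1+L_m)t}\leq c_k/c_m$. This ratio equals $1\leq1/c_R$ if $m=k$, and is at most $1/c_R$ if $m=R$.\qedhere
\end{itemize}
\end{proof}

\subsection{Converse Lyapunov Results}
The following is~\cite[Theorem 1]{Del24}, with local Lipschitz continuity added to the conclusion.

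\begin{thm}\label{thm:Main}
Let Assumption~\ref{ass:Reg} hold and let $\tau_2\geq\tau_1\geq0$. System~\eqref{eq:Sys} is GUAS on $\cS_\dw(\tau_1,\tau_2)$ if and only if there are $\alpha_1,\alpha_2\in\cK_\infty$ and continuous functions $V_i^-,V_i^+:\R^n\to\R$, $i\in\cI$, such that, for all $x\in\R^n$,
\begin{subequations}\label{eq:Cond}
\begin{align}
\alpha_1(|x|)\leq V_i^\pm(x)&\leq\alpha_2(|x|), &&\forall\,i\in\cI,\label{eq:CondA}\\
V_i^+(\Phi_i(t,x))&\leq e^{-t}V_i^-(x), &&\forall\,i\in\cI,\ \forall\,t\in[0,\tau_2-\tau_1],\label{eq:CondB}\\
V_j^-(\Phi_i(\tau_1,x))&\leq e^{-\tau_1}V_i^+(x), &&\forall\,i\neq j\in\cI.\label{eq:CondC}
\end{align}
\end{subequations}
In this case the system is GUAS on $\cS^\star_\dw(\tau_1,\tau_2)$ as well, and the $V_i^\pm$ can be chosen locally Lipschitz on $\R^n$.
\end{thm}

\begin{proof}
Both directions pass through the inequality
\begin{equation}\label{eq:Step}
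V_j^-(\Phi_i(s,x))\leq e^{-s}V_i^-(x),\qquad\forall\,i\neq j\in\cI,\ \forall\,s\in[\tau_1,\tau_2],\ \forall\,x\in\R^n.
\end{equation}

($\Leftarrow$:) Applying~\eqref{eq:CondC} at the point $\Phi_i(s-\tau_1,x)$, and then~\eqref{eq:CondB}, gives~\eqref{eq:Step}. By (F2) there is a $\gamma\in\cK_\infty$ with $|\Phi_i(s,x)|\leq\gamma(|x|)$ for all $i\in\cI$, $s\in[0,\tau_2]$ and $x\in\R^n$. Take $\sigma$ in the larger class $\cS^\star_\dw(\tau_1,\tau_2)$ and let $x_k:=\Phi_\sigma(t_k,x)$. Iterating~\eqref{eq:Step} from $t_1$ to $t_k$ yields $\alpha_1(|x_k|)\leq e^{t_1-t_k}\alpha_2(|x_1|)$, and so
\[
\alpha_1(|x_k|)\leq e^{\tau_2-t_k}\,\alpha_2(\gamma(|x|)),\qquad\forall\,k\geq1.
\]
This also holds for $k=0$, since $\alpha_1\leq\alpha_2$ and $|x|\leq\gamma(|x|)$. Any $t\geq0$ lies in some $[t_k,t_{k+1})$, and then $t_k\geq t-\tau_2$. Therefore
\begin{equation}\label{eq:KL}
|\Phi_\sigma(t,x)|\leq\gamma(|x_k|)\leq\gamma\circ\alpha_1^{-1}\big(e^{2\tau_2-t}\,\alpha_2(\gamma(|x|))\big),
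\end{equation}
which is a $\cKL$ bound independent of $\sigma$.

($\Rightarrow$:) Suppose that $M\geq2$ and $\tau_2>0$. For each $i$, the class $\cS_\dw(\tau_1,\tau_2)$ then contains a signal equal to $i$ on $[0,\tau_2)$. Let $g$ be given by Lemma~\ref{lem:Gauge} for this class, and define
\begin{align*}
V_i^-(x)&:=\sup\big\{e^tg(|\Phi_\sigma(t,x)|)\;\big\vert\;t\geq0,\ \sigma\in\cS_\dw(\tau_1,\tau_2),\ \sigma(0)=i\big\},\\
V_i^+(x)&:=\max\Big\{g(|x|),\ e^{\tau_1}\max_{j\neq i}V_j^-(\Phi_i(\tau_1,x))\Big\}.
\end{align*}
By Lemma~\ref{lem:Gauge} and (F1), these functions are locally Lipschitz and vanish at $0$. The signal just mentioned shows that
\begin{equation}\label{eq:Lower}
g(|\Phi_i(t,x)|)\leq e^{-t}V_i^-(x),\qquad\forall\,t\in[0,\tau_2].
\end{equation}
Hence~\eqref{eq:CondA} holds with $\alpha_1=g$ and with $\alpha_2$ given by (F2). Inequality~\eqref{eq:CondC} holds by the definition of $V_i^+$.

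Next, let $j\neq i$ and $s\in[\tau_1,\tau_2]$ with $s>0$, and take $\sigma\in\cS_\dw(\tau_1,\tau_2)$ with $\sigma(0)=j$. The signal $\eta$ equal to $i$ on $[0,s)$ and to $\sigma(\cdot-s)$ afterwards belongs to $\cS_\dw(\tau_1,\tau_2)$. Thus, for all $t\geq0$,
\[
e^tg\big(|\Phi_\sigma(t,\Phi_i(s,x))|\big)=e^{-s}\,e^{t+s}g\big(|\Phi_\eta(t+s,x)|\big)\leq e^{-s}V_i^-(x).
\]
Taking the supremum over $t$ and $\sigma$ proves~\eqref{eq:Step} for $s>0$. If $\tau_1=0$, the case $s=0$ follows by continuity. Finally, for $t\in[0,\tau_2-\tau_1]$, both entries of the maximum defining $V_i^+(\Phi_i(t,x))$ are at most $e^{-t}V_i^-(x)$: the first by~\eqref{eq:Lower}, the second by~\eqref{eq:Step} with $s=t+\tau_1$. This is~\eqref{eq:CondB}.

In the degenerate cases $M=1$ and $\tau_2=0$ there are no admissible signals. The locally Lipschitz functions $V_i^+(x):=|x|$ and $V_i^-(x):=\max_{t\in[0,\tau_2-\tau_1]}e^t|\Phi_i(t,x)|$ then satisfy~\eqref{eq:Cond}, again by (F2).
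\end{proof}

\begin{rem}[Comparison with Earlier Proofs]
The supremum defining $V_i^-$ and the concatenation of signals are those of~\cite{Wirth05,Del24}. Passing from bounds at discrete instants to a bound at all times is familiar from sampled-data systems~\cite{NTS99}. The cut-offs and the diagonal weights come from~\cite{Yos66,KarJia11}, and adapting a scalar function to the decay of solutions goes back to Massera~\cite{Mas49}. What is specific to the present proof is the function~\eqref{eq:Gauge} with its uniform estimate, and the steps that become unnecessary.
\begin{itemize}
\item With respect to~\cite{Del24}, Lemma~\ref{lem:Gauge} replaces both Sontag's lemma and the continuity argument of~\cite{TeelPraly00}. The functions $V_i^+$ are given by a finite maximum, so the second family of signals disappears. Estimate~\eqref{eq:KL} replaces the interpolation lemma, the signal-dependent Lyapunov function, and the separate lemma relating GUAS on the two classes.
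\item The proof of~\cite[Theorem III.9]{BacMir26}, written for abstract control systems, applies Sontag's lemma and passes to a Lipschitz minorant. It then proves bounds, decay and Lipschitz continuity for each member of a sequence of functions, and transfers the three properties to a weighted series. Here there is no such sequence and no series. Only Lipschitz constants are estimated, and the upper bound is a consequence.
\end{itemize}
\end{rem}

\begin{rem}[The Case $\tau_1=0$]
The second family of signals in~\cite{Del24} is defined by $t_1=\tau_1$, and is empty if $\tau_1=0$. The proof above covers this case. If $\tau_1=0<\tau_2$ and $M\geq2$, inequality~\eqref{eq:Step} at $s=0$ forces $V_1^-=\dots=V_M^-$, and one obtains a common Lyapunov function, in agreement with~\cite{Mancilla00}.
\end{rem}

Some care in the choice of $g$ is necessary, as we now show.

\begin{example}[A Discontinuous Supremum]
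In~\cite{Del24} one takes $g=\rho_1^{-1}$, where $\rho_1,\rho_2\in\cK_\infty$ satisfy $\beta(r,t)\leq\rho_1(e^{-t}\rho_2(r))$. This condition alone does not make $V_i^-$ continuous. Let $n=M=2$ and $\tau_2>0$, and let $f_1=f_2$ be given in polar coordinates by
\[
\dot r=-r\cos^2\theta,\qquad\dot\theta=\sin\theta.
\]
This vector field is smooth away from $0$ and positively homogeneous of degree one, hence globally Lipschitz. The quantity $\log r+t+\cos\theta$ is constant along nonzero solutions, so
\[
e^tr(t)=r_0\,e^{\cos\theta_0-\cos\theta(t)}\leq e^2r_0 .
\]
We may therefore take $\rho_1(s)=s$ and $\rho_2(s)=e^2s$. If $\theta_0=0$, then $\theta\equiv0$ and $\sup_{t\geq0}e^tr(t)=r_0$. If $\theta_0\in(0,\pi)$, then $\theta(t)\to\pi$ and the supremum is $r_0e^{1+\cos\theta_0}$, which tends to $e^2r_0$ as $\theta_0\to0$. The usual remedy is to apply Sontag's lemma with a rate larger than that of the weight $e^t$, as in~\cite{TeelPraly00}. With~\eqref{eq:Gauge} the issue does not arise.
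\end{example}

The second characterization of~\cite[Proposition 1]{Del24} follows from~\eqref{eq:Step} too, with no further supremum over signals.

\begin{prop}\label{prop:Second}
Theorem~\ref{thm:Main} remains true if the $V_i^\pm$ are replaced by functions $W_i^\pm$ that satisfy the bounds~\eqref{eq:CondA} and, for all $x\in\R^n$,
\begin{subequations}\label{eq:CondW}
\begin{align}
W_i^+(\Phi_i(\tau_1,x))&\leq e^{-\tau_1}W_i^-(x), &&\forall\,i\in\cI,\label{eq:CondW1}\\
W_j^-(\Phi_i(t,x))&\leq e^{-t}W_i^+(x), &&\forall\,i\neq j\in\cI,\ \forall\,t\in[0,\tau_2-\tau_1].\label{eq:CondW2}
\end{align}
\end{subequations}
\end{prop}

\begin{proof}
Composing the two inequalities in~\eqref{eq:CondW} gives~\eqref{eq:Step} for the $W_i^-$. The derivation of~\eqref{eq:KL} used only this and~\eqref{eq:CondA}, so sufficiency follows. Conversely, for $M\geq2$ and $\tau_2>0$, set
\[
W_i^-:=V_i^-,\qquad W_i^+(x):=\max_{j\neq i,\ t\in[0,\tau_2-\tau_1]}e^t\,V_j^-(\Phi_i(t,x)),
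\]
with $V_i^-$ as in the proof of Theorem~\ref{thm:Main}. Then~\eqref{eq:CondW2} holds by definition, and~\eqref{eq:CondW1} is~\eqref{eq:Step} with $s=t+\tau_1$. The function $W_i^+$ is locally Lipschitz by (F1), at least $g(|x|)$ by the choice $t=0$, and bounded above by (F2). If $M=1$ or $\tau_2=0$, take $W_i^+(x):=|x|$ and $W_i^-(x):=\max\{|x|,e^{\tau_1}|\Phi_i(\tau_1,x)|\}$.
\end{proof}

\section{Linear Case}\label{sec:Linear}
For linear modes Lemma~\ref{lem:Gauge} is not needed, and the same proof gives the known characterization by norms, see~\cite[Corollary 1]{Del24} and~\cite{ProKam23}.

\begin{cor}
Let $f_i(x)=A_ix$, $M\geq2$, $\tau_2\geq\tau_1\geq0$, $\tau_2>0$ and $\rho>0$. An estimate $|\Phi_\sigma(t,x)|\leq Ce^{-\rho t}|x|$ holds uniformly on $\cS_\dw(\tau_1,\tau_2)$ for some $C$ if and only if there are norms $v_i^\pm$ such that
\[
v_i^+(e^{A_it}x)\leq e^{-\rho t}v_i^-(x),\qquad v_j^-(e^{A_i\tau_1}x)\leq e^{-\rho\tau_1}v_i^+(x),
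\]
for all $i\neq j\in\cI$, $t\in[0,\tau_2-\tau_1]$ and $x\in\R^n$.
\end{cor}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:Main} with every exponent multiplied by $\rho$. For sufficiency, $\alpha_1$, $\alpha_2$ and $\gamma$ can be taken linear, so~\eqref{eq:KL} is the required estimate. For necessity, take $g(s)=s$. The maps $x\mapsto e^{\rho t}|\Phi_\sigma(t,x)|$ are norms bounded by $C|x|$, so their supremum $v_i^-$ is a norm. Then $v_i^+$ is a norm as well, being a finite maximum of norms.
\end{proof}

\section{Conclusion}\label{sec:Concl}
For locally Lipschitz, forward complete modes with a common equilibrium, the Lyapunov characterization of GUAS under two-sided dwell-time bounds follows from one uniform Lipschitz estimate and one inequality between consecutive switching instants. Lemma~\ref{lem:Gauge} makes no use of the structure of the class of signals, so it may also shorten converse proofs for other switching constraints.

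\end{document}
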